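\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\M}{\mathcal{M}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\NCM}{\mathrm{NCM}}

\title{A Short Proof of Consistency\\ for Neural Causal Partial Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
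\maketitle

\begin{abstract}
Tan, Blanchet and Syrgkanis gave a consistency theorem for causal bounds computed with Lipschitz-regularized Neural Causal Models (NCMs) that have both continuous and categorical variables. Their argument uses a H\"older space-filling curve adapted to each latent law, an approximation theorem for very deep networks, and a Wasserstein sampling rate that is uniform over the model class. We give a short proof that needs none of the three. It replaces each latent law by a list of equally likely points and stores the list in orbits of the tent map. The proof covers the same architectures and network sizes, needs no density assumption, and loses nothing in the Lipschitz constant. When every latent generator has a nonconstant branch, it also gives convergence to the sharp bound. We show that one exponent in the original constraint radius must in general be computed from the total latent dimension.
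\end{abstract}

\section{Introduction}

When confounders are unobserved, data usually determine a causal effect only up to an interval. Partial identification seeks the endpoints of this interval. The lower endpoint is the value of
\[
\inf_{\M}\ \theta(\M)\qquad\text{subject to}\qquad P^{\M}=P^*,
\]
where $\M$ ranges over Structural Causal Models (SCMs) with a given graph, $\theta$ is the causal quantity, and $P^{\M}$ and $P^*$ are the observational laws of $\M$ and of the true model. The neural approach searches over NCMs instead, and asks only that a simulated sample lie within distance $\alpha_n$ of the data.

The main theorem of Tan, Blanchet and Syrgkanis \cite[Theorem 4.2]{TBS} justifies this approach. It says that, under a Lipschitz constraint, all limit points of the neural estimate lie between the population lower bound and the true effect. Much of their work goes into finding one NCM that satisfies the constraint. They write each component of a latent law as the image of the uniform law under a modified Hilbert curve, prove that the curve is H\"older, and apply Yarotsky's theorem on very deep networks \cite{Yar} both to the curve and to a parametrization of the support. They then derive a uniform Wasserstein sampling rate and feed it into a perturbation result for constrained programs.

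We give a direct argument. Our contributions are the following.
\begin{itemize}
\item We approximate an arbitrary bounded law by a narrow network given by one explicit formula (Proposition~\ref{prop:gen}). This replaces the curve, its regularity analysis and the deep approximation theorem.
\item We prove consistency (Theorem~\ref{thm:main}) without a uniform Wasserstein rate. The upper bound needs a rate for just one deterministic sequence of models. The lower bound needs only convergence of distribution functions. The same proof shows that the estimate converges to the sharp bound when every generator has a nonconstant branch.
\item We correct one exponent. The radius in \cite{TBS} has a term $n^{-1/\max\{2,d^U_{\max}\}}\log^2n$. If $d^U_{\max}$ is the largest dimension of a single latent variable, the program can be infeasible, so the statement cannot hold in general (Proposition~\ref{prop:counter}). We prove it with the total latent dimension in this term. We also prove it with the original radius whenever the data obey the sampling rate asserted in \cite{TBS}.
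\end{itemize}
No lemma of \cite{TBS} and no neural approximation theorem is assumed. Besides textbook probability, we cite a bound on VC dimension and the convergence rate of an empirical measure. The original proof uses results of both kinds too.

\paragraph{Related Work}
Causal bounds go back to Manski \cite{Man} and Balke and Pearl \cite{BP}. Xia et al.\ \cite{Xia} study NCMs for discrete variables, Balazadeh et al.\ \cite{BSK} prove consistency for linear models, and Zhu et al.\ \cite{Zhu} analyze a penalized method for discrete models. We know of no proof of the general theorem other than that of \cite{TBS}. We keep its outline, namely a feasible approximant for one inequality and compactness for the other. Lemma~\ref{lem:stab} is its error decomposition, which we reprove by coupling.

Generation from scalar noise is studied in \cite{BT,PEB,YLW,HPWL}. At fixed width and depth $L$, the results of \cite{YLW,HPWL} give error $L^{-1/k}$ in dimension $k$, whereas the theorem needs $L^{-2/k}$ up to a logarithm. Our construction combines known ideas. Quantization with equal weights is treated by Chevallier \cite{Che}, and ordering mass along a path appears in \cite{LWDL,HPWL}. Packing a block of values into one weight is the bit-extraction method \cite{BHLM,Yar,VYS}. Reading values off a chaotic orbit follows Piantadosi \cite{Pia}. Lemma~\ref{lem:interp} is known: the interpolant is used in \cite{Yar}, and Hong and Kratsios \cite{HK} show that it preserves regularity. We prove it from the integral formula for the Lov\'asz extension \cite{Lov}.

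\paragraph{Organization of this paper}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:approx} states the approximation results, and Section~\ref{sec:cons} states the consistency theorem and compares it with the original. The appendices contain all proofs.

\section{Preliminary}\label{sec:prelim}

We use the canonical models of \cite{TBS}. Fix a constant $K>0$, a directed acyclic graph on observed variables $V_1,\dots,V_{n_V}$ listed in topological order, and latent variables $U_1,\dots,U_{n_U}$ of dimensions $d_1,\dots,d_{n_U}$. Let $X_i$ be the vector formed by the parents of $V_i$ and the latent variables assigned to $V_i$.

\begin{definition}[Structural Causal Model]
A model is a pair $\M=(f,\mu)$. The latent vector $\bU$ has law $\mu=\bigotimes_j\mu_j$, with $\mu_j$ a law on $[-K,K]^{d_j}$. Each $f_i$ is defined on the cube of inputs with coordinates in $[-K,K]$, its outputs have coordinates in $[-K,K]$, and
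\begin{equation}\label{eq:scm}
V_i=\begin{cases}
f_i(X_i), & V_i\text{ continuous},\\
\arg\max_{c}\ f_i(X_i)_c\,e^{G_{ic}}, & V_i\text{ categorical}.
\end{cases}
\end{equation}
At a categorical node, the categories are $1,\dots,n_i$ with $n_i\le K$, and $f_i$ takes values in the probability simplex. The vector $\bG=(G_{ic})$ consists of independent standard Gumbel variables and is independent of $\bU$. We write $\MM_\Lambda$ for the set of models in which every $f_i$ is $\Lambda$-Lipschitz.
\end{definition}

Ties in \eqref{eq:scm} go to the smallest index. Given $\bU$ and the earlier variables, the maximizer is almost surely unique and has law $f_i(X_i)$. Let $\din$ and $\dout$ be the largest input and output dimensions of the $f_i$. Fix an integer $d\ge\max_jd_j$, which plays the role of $d^U_{\max}$.

Let $\bV(t)$ be the solution of \eqref{eq:scm} when the treatment variables are set to a value $t$ in their cube. Given a law $\mu_T$ of such values, a Lipschitz function $F$, and a true model $\M^*$ with observational law $P^*$, put
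\begin{gather*}
\theta(\M)=\E_{t\sim\mu_T}\E_{\M}F(\bV(t)),\qquad F_*=\theta(\M^*),\\
\underline F^{\Lambda}=\inf\{\theta(\M):\M\in\MM_\Lambda,\ P^{\M}=P^*\}.
\end{gather*}
Next we recall the architecture of \cite{TBS}.

\begin{definition}[Neural Causal Model]
A \emph{generator} for $U_j$ has a fixed number $B_j$ of branches $h_a:\R\to\R^{d_j}$. Branch $a$ is a ReLU network $\R\to\R^{\kappa_{ja}}$ of width $\Theta(d)$ and depth $L_1$, followed by a ReLU network $\R^{\kappa_{ja}}\to\R^{d_j}$ of width $\Theta(d^2)$ and depth $L_2$. The dimensions $\kappa_{ja}\ge0$ are fixed, and a branch with $\kappa_{ja}=0$ is constant. The output is
\begin{equation}\label{eq:gen}
\hat U_j=\mathrm{clip}\Big(\sum_aw_a\,h_a(Z_a)\Big),\qquad
w_a=\frac{(p_ae^{\xi_a})^{1/\tau}}{\sum_b(p_be^{\xi_b})^{1/\tau}}.
\end{equation}
Here $\mathrm{clip}$ projects each coordinate onto $[-K,K]$, $p$ is a trainable positive probability vector, $Z_a$ is uniform on $[0,1]$, and $\xi_a$ is standard Gumbel. All noise variables are independent, also across generators.

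The class $\NCM(\Lambda,W_0,L_1,L_2,\tau)$ consists of the models in $\MM_\Lambda$ whose latent variables come from generators and whose $f_i$ are computed by $\Lambda$-Lipschitz ReLU networks of width $W_0$ and depth $\Theta(1+\log\din)$. The outputs of these networks are clipped, and are normalized at categorical nodes.
\end{definition}

Thus the Lipschitz bound at a categorical node holds for the normalized probabilities, as the proof in \cite{TBS} also requires. A bound on unnormalized scores alone could always be met by rescaling them.

Call a generator \emph{full} if some $\kappa_{ja}\ge1$. Call a model \emph{admissible} if, for each $j$, either generator $j$ is full or the support of $\mu_j$ consists of $B_j$ points.

\begin{assumption}\label{ass}
The true model $\M^*$ belongs to $\MM_{L_f}$ and is admissible.
\end{assumption}

The hypotheses of \cite{TBS} imply this assumption. There, each connected component of the support of $\mu_j^*$ is a Lipschitz homeomorphic image of a cube, the branches are indexed by the components, and $\kappa_{ja}$ is the dimension of the cube. If all these dimensions vanish, the support consists of $B_j$ points. We make no other use of the shape of the support, and no use of their lower bound on the density.

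\paragraph{Notations.}
We write $u_+=\max\{u,0\}$. As in \cite{TBS}, $\|\cdot\|$ is the $1$-norm. It defines Lipschitz constants, the norm $\|f\|_\infty=\sup_x\|f(x)\|$, and the Wasserstein-1 distance $W$. The Sinkhorn distance is $S_\lambda(\mu,\nu)=W_\lambda(\mu,\nu)-\frac12W_\lambda(\mu,\mu)-\frac12W_\lambda(\nu,\nu)$, where $W_\lambda(\mu,\nu)$ is the minimum of $\int\|x-y\|\,d\pi+\lambda\,\mathrm{KL}(\pi\,|\,\mu\otimes\nu)$ over couplings $\pi$. Depth counts hidden layers, and smaller networks are padded with zero units and identity layers. The constants in $\Theta(d)$, $\Theta(d^2)$ and $\Theta(1+\log\din)$ are fixed and sufficiently large. Constants $C$ and $O(\cdot)$ depend only on the fixed ingredients of the problem, and never on $n$ or on the candidate model.

\section{Approximation Error of Neural Causal Models}\label{sec:approx}

We measure the distance between two models by
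\[
\rho(\M,\M')=\sum_i\|f_i-f_i'\|_\infty+\sum_jW(\mu_j,\mu_j').
\]
The first lemma lets us treat the latent laws and the structural functions separately.

\begin{lemma}\label{lem:stab}
For $\M,\M'\in\MM_\Lambda$, we have $W(P^{\M},P^{\M'})+|\theta(\M)-\theta(\M')|\le C\rho(\M,\M')$.
\end{lemma}

\subsection{Approximating Latent Distributions by Tent Maps}

\begin{proposition}\label{prop:gen}
Let $\nu$ be any law on $[-K,K]^k$, let $L\ge2$, and let $Z$ be uniform on $[0,1]$. There is a ReLU network $h:\R\to\R^k$ of width $8k$ and depth at most $L$ such that
\[
W(\mathrm{Law}(h(Z)),\nu)\le C\,(L^{-2}\log L)^{1/k},
\]
where $C$ depends only on $k$ and $K$.
\end{proposition}

The network samples from a table with about $L$ rows and $L/\log L$ columns. Each row is stored in one real number per coordinate. The input selects a row, and the network iterates the tent map to reach the selected column. The rate exceeds that of \cite{TBS} by a logarithmic factor, but their radius already allows for this factor.

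\subsection{Constructing the NCM}

\begin{lemma}\label{lem:interp}
Let $f:[-K,K]^k\to\R^{k'}$ be $\Lambda$-Lipschitz, and let $W_0$ be sufficiently large. There is a $\Lambda$-Lipschitz ReLU network $\hat f$ of width $W_0$ and depth $O(1+\log k)$ with $\|f-\hat f\|_\infty\le CW_0^{-1/k}$. Its values lie in the convex hull of the values of $f$.
\end{lemma}

Combining the two constructions gives the following.

\begin{corollary}\label{cor:approx}
Let $\M\in\MM_\Lambda$ be admissible, let $L_2\ge2$, and let $W_0$ be sufficiently large. Then some $\hat\M\in\NCM(\Lambda,W_0,L_1,L_2,\tau)$ satisfies
\[
\rho(\M,\hat\M)\le C\big(W_0^{-1/\din}+(L_2^{-2}\log L_2)^{1/d}+\tau\big).
\]
\end{corollary}

\section{Consistency of the Neural Bounds}\label{sec:cons}

Write $\NCM_n=\NCM(\Lambda,W_{0,n},L_{1,n},L_{2,n},\tau_n)$. Let $P_n^*$ be the empirical law of $n$ independent observations. Draw $m_n$ independent copies of the noise $(Z,\xi,\bG)$, and let $P^{\hat\M}_{m_n}$ be the empirical law obtained by passing them through $\hat\M$. The estimator is
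\begin{equation}\label{eq:est}
F_n=\inf\big\{\theta(\hat\M):\ \hat\M\in\NCM_n,\ S_{\lambda_n}(P^{\hat\M}_{m_n},P_n^*)\le\alpha_n\big\},
\end{equation}
with $\inf\emptyset=+\infty$. The radius must allow for the sampling error of the data. Fix any $D\ge2$ such that
\begin{equation}\label{eq:D}
\E\,W(P_n^*,P^*)=O(n^{-1/D}\log^2n).
\end{equation}
This is no restriction on the model, since $D=\max\{2,\sum_jd_j\}$ always works (Lemma~\ref{lem:sample}).

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\Lambda\ge L_f$. Suppose that $m_n=\Omega(n)$, that $L_{1,n}$ and $L_{2,n}$ are $\Theta(m_n^{d/(2d+4)})$, and that $W_{0,n}\to\infty$, $0<\tau_n\to0$ and $\lambda_n\log(nm_n)\to0$. Put
\[
\delta_n=W_{0,n}^{-1/\din}+\tau_n+m_n^{-1/(d+2)}\log m_n+n^{-1/D}\log^2n+\lambda_n\log(nm_n).
\]
There is a constant $C_0$ such that, for every sequence $\alpha_n\to0$, the following hold almost surely.
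\begin{enumerate}
\item[(i)] $\liminf_nF_n\ge\underline F^\Lambda$.
\item[(ii)] If $\alpha_n\ge C_0\delta_n$ for large $n$, then $\limsup_nF_n\le F_*$. Hence
\[
[\liminf\nolimits_nF_n,\ \limsup\nolimits_nF_n]\subset[\underline F^\Lambda,F_*].
\]
\item[(iii)] If $\alpha_n\ge C_0\delta_n$ for large $n$ and every generator is full, then $F_n\to\underline F^\Lambda$.
\end{enumerate}
\end{theorem}

To recover \cite[Theorem 4.2]{TBS}, take $\Lambda=\sqrt{\din\dout}\,L_f$ and $d=d^U_{\max}$. We read their term $\tau_n\log\tau_n$ in absolute value and take the constants in their radius to be large. That radius then tends to zero and is eventually at least $C_0\delta_n$ with $D=\max\{2,d\}$. So (i) and (ii) give their statement, with their radius, whenever \eqref{eq:D} holds for this $D$. This includes every model if $d^U_{\max}$ is read as the total latent dimension. One may also take $\Lambda=L_f$, and then (iii) gives the sharp bound over $\MM_{L_f}$.

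The proof in \cite{TBS} asserts the sampling rate with $D=\max\{2,\max_jd_j\}$ for every model. It does so by applying an inequality for product measures to the empirical law of $\bU$, which is not a product. The next example shows that the conclusion itself can then fail, and that the exponent $1/\sum_jd_j$ cannot be improved in general.

\begin{proposition}\label{prop:counter}
Let $q\ge3$. On the graph with $q$ nodes and no edges, let $V_i=U_i$ be independent and uniform on $[0,1]$, and take $K=L_f=\Lambda=d=\din=1$. Take $m_n=n^{3q+3}$, $W_{0,n}=n$, $\tau_n=\lambda_n=1/n$, and depths as in Theorem~\ref{thm:main}. If $\alpha_n=o(n^{-1/q})$, then almost surely \eqref{eq:est} is infeasible for all large $n$.
\end{proposition}

This example meets the hypotheses of \cite{TBS} with $d^U_{\max}=1$, and their radius for it is $O(n^{-1/2}\log^2n)=o(n^{-1/q})$.

\section{Conclusion}

Consistency of the neural bounds follows from an explicit sampler and a compactness argument. The sampler works for every bounded law, so with full generators it approximates every model that fits the observational law, and not only the true one. This is why the proof also identifies the limit. The argument gives no rate for $F_n$, and it concerns the global optimum of \eqref{eq:est} rather than the output of a training algorithm.

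\appendix

\section{Proof of Approximation Results}

\subsection{Proof of Lemma~\ref{lem:stab}}

Couple each pair $(U_j,U_j')$ optimally, independently over $j$, and generate the two models together in topological order. At a categorical node, use a maximal coupling given the past. The two values then differ with conditional probability $\frac12\|f_i(X_i)-f_i'(X_i')\|$, and they differ by at most $K$. So at either kind of node,
\[
\E\|V_i-V_i'\|\le C\,\E\|f_i(X_i)-f_i'(X_i')\|
\le C\Big(\|f_i-f_i'\|_\infty+\Lambda\,\E\|\bU-\bU'\|+\Lambda\sum_{l<i}\E\|V_l-V_l'\|\Big).
\]
Induction gives $\E\|\bV-\bV'\|\le C\rho(\M,\M')$. The same bound holds under every intervention, because the treated coordinates agree. Since $F$ is Lipschitz, the bound on $\theta$ follows. \qed

\subsection{Proof of Proposition~\ref{prop:gen}}

Rescale the cube to $[0,1]^k$. By increasing $C$, we may assume that $L$ is large.

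\textbf{Step 1: A list of equally likely points.}
Given $N$, cut the cube into $\ell^k$ cells of side $1/\ell$, where $\ell=\lceil N^{1/k}\rceil$. Order the cells so that consecutive ones share a face. To do this, traverse one slice by induction on $k$, the next slice in reverse, and so on. Let $Q$ be the step function on $[0,1)$ that visits the cell centers in this order, staying at each for a time equal to the $\nu$-mass of its cell. The law of $Q(Z)$ is within $k/\ell$ of $\nu$, and the total variation of $Q$ is at most $\ell^{k-1}$.

Put $y_l=Q(l/N)$ for $0\le l<N$. On $[l/N,(l+1)/N)$, the distance from $Q$ to $y_l$ is at most the variation of $Q$ on that interval. Therefore
\begin{equation}\label{eq:list}
W\big(\mathrm{Law}(y_{\lfloor NZ\rfloor}),\nu\big)\le k/\ell+\ell^{k-1}/N\le CN^{-1/k}.
\end{equation}

\textbf{Step 2: One number stores a row.}
Let $\psi(x)=2x-4(x-\frac12)_+$ be the tent map on $[0,1]$. Its $b$-th iterate $\psi^b$ maps each closed dyadic interval of length $2^{-b}$ onto $[0,1]$. Hence for any $u_0,\dots,u_{s-1}\in[0,1]$ there is $x\in[0,1]$ with
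\begin{equation}\label{eq:orbit}
|\psi^{bi}(x)-u_i|\le2^{-b},\qquad 0\le i<s.
\end{equation}
Indeed, if $x'$ works for $u_1,\dots,u_{s-1}$, choose $x$ with $\psi^b(x)=x'$ in such an interval containing $u_0$.

\textbf{Step 3: Reading the table.}
Take $N=rs$ and consider one coordinate, so that $y_l\in[0,1]$. For $0\le a<r$, let $x_a$ store the row $y_{as},\dots,y_{as+s-1}$ as in \eqref{eq:orbit}. For $z\in[0,1)$, define
\begin{equation}\label{eq:table}
a=\lfloor rz\rfloor,\qquad c=\lfloor s(rz-a)\rfloor,\qquad
H(z)=\sum_{i=0}^{s-1}\big(\psi^{bi}(x_a)-|c-i|\big)_+.
\end{equation}
The terms with $i\ne c$ vanish, and $as+c=\lfloor Nz\rfloor$. Thus $|H(z)-y_{\lfloor Nz\rfloor}|\le2^{-b}$.

Formula \eqref{eq:table} uses affine maps, ReLUs, and three step functions on $[0,1)$, namely $z\mapsto a$, $z\mapsto x_a$ and $u\mapsto\lfloor su\rfloor$. These have fewer than $2r+s$ jumps in total. Replace each jump indicator $\mathbf 1\{u\ge v\}$ by the ramp $((u-v)_+-(u-v-\eta)_+)/\eta$, where $0<\eta<1/N$, and call the result $H_\eta$. The ramped value of $x_a$ stays in $[0,1]$, so $0\le H_\eta\le s$. If $Nz$ is not an integer, then $H_\eta(z)=H(z)$ for all small $\eta$. By bounded convergence, we can fix $\eta$ with $\E|H_\eta(Z)-H(Z)|\le2^{-b}$.

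To compute $H_\eta$, first add up the ramps, one per layer. Then alternate between adding a term of the sum, which takes two layers, and applying $\psi^b$, which takes $b$ layers. Three numbers are carried at a time: first $(z,a,x_a)$, then $(rz-a,c,x_a)$, and finally $c$, the current iterate and the partial sum. Each needs two units, since $u=u_+-(-u)_+$, and two more units perform the current operation. So the width is $8$ and the depth is at most $2r+s(b+3)$.

Choose $b=\lceil2\log_2L\rceil$, $r=\lfloor L/4\rfloor$ and $s=\lfloor L/(2b+6)\rfloor$, and run the $k$ coordinates in parallel on the same input. The depth is at most $L$, and $N\ge L^2/(C\log L)$. By \eqref{eq:list}, the error is at most $CN^{-1/k}+2k\,2^{-b}\le C(L^{-2}\log L)^{1/k}$. \qed

\subsection{Proof of Lemma~\ref{lem:interp}}

For an integer $N\ge1$, rescale the domain to $[0,N]^k$, so that $f$ has Lipschitz constant $\Lambda'=2K\Lambda/N$. Define
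\[
R_s(x)=(\lfloor x_1+s\rfloor,\dots,\lfloor x_k+s\rfloor),\qquad \hat f(x)=\int_0^1f(R_s(x))\,ds.
\]
This is an average of values of $f$, and $\|\hat f-f\|_\infty\le k\Lambda'$. Since $\lfloor u+s\rfloor$ is nondecreasing in $u$ and $\int_0^1\lfloor u+s\rfloor\,ds=u$,
\begin{equation}\label{eq:lip}
\|\hat f(x)-\hat f(y)\|\le\Lambda'\int_0^1\|R_s(x)-R_s(y)\|\,ds=\Lambda'\|x-y\|.
\end{equation}
For a grid point $z$, we have $R_s(x)=z$ exactly when $z_i-x_i\le s<1+z_i-x_i$ for all $i$. Measuring this set of $s\in[0,1)$ gives
\[
\hat f(x)=\sum_{z\in\{0,\dots,N\}^k}f(z)\Big(1-\max_i(x_i-z_i)_+-\max_i(z_i-x_i)_+\Big)_+.
\]
Compute the maxima by binary trees, using $\max\{u,v\}=u+(v-u)_+$. This gives a network of width $O(k(N+1)^k)$ and depth $O(1+\log k)$. One more layer clips the input to the cube, so that \eqref{eq:lip} holds on all of $\R^k$. Take $N$ of order $W_0^{1/k}$ and undo the scaling. \qed

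\medskip
If Lipschitz constants are measured in the Euclidean norm, \eqref{eq:lip} loses a factor of at most $\sqrt k$. Parts (i) and (ii) of Theorem~\ref{thm:main} then hold for $\Lambda\ge\sqrt{\din}\,L_f$, which still covers the constant of \cite{TBS}.

\subsection{Proof of Corollary~\ref{cor:approx}}

Approximate each $f_i$ by Lemma~\ref{lem:interp}. Cubes and simplices are convex, so clipping and normalization leave $\hat f_i$ unchanged. For the latent variables we may ignore the clip in \eqref{eq:gen}, since it does not increase the distance to any point of the cube.

Suppose that generator $j$ has a branch $a$ with $\kappa_{ja}\ge1$. Let its first network pass on $Z_a$, and let its second be the network $h$ of Proposition~\ref{prop:gen} for $\mu_j$ and $L_2$. Set the other branches to zero. As $p_a\to1$, we have $w_a\to1$ almost surely, so we can choose $p$ with $\E\|w_ah(Z_a)-h(Z_a)\|\le\tau$. Since $d_j\le d$, the required bound follows.

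Otherwise $\mu_j=\sum_{a=1}^{B_j}p_a\delta_{u_a}$ with all $p_a>0$. Use these $p_a$ and take $h_a\equiv u_a$. The index $A=\arg\max_ap_ae^{\xi_a}$ has law $p$, so $u_A$ has law $\mu_j$. Put $\Gamma_{ab}=\xi_a-\xi_b+\log(p_a/p_b)$. Then
\[
\|\hat U_j-u_A\|\le C\sum_{b\ne A}\frac{w_b}{w_A}\le C\sum_{a<b}e^{-|\Gamma_{ab}|/\tau}.
\]
Each $\Gamma_{ab}$ has a density bounded by $1$, so each term of the last sum has mean at most $2\tau$. \qed

\section{Proof of Consistency}

The proofs use the three sampling lemmas of Appendix~\ref{app:tech}.

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{The lower bound.}
By Lemmas~\ref{lem:sample} and~\ref{lem:vc} and the Borel--Cantelli lemma, almost surely $W(P_n^*,P^*)\to0$ and $\Delta_n\to0$, where $\Delta_n$ is defined in Lemma~\ref{lem:vc}. Fix such an outcome, and let $\beta>\liminf_nF_n$. Along a subsequence there are feasible models $\hat\M_n=(f^n,\mu^n)$ with $\theta(\hat\M_n)<\beta$. By the Arzel\`a--Ascoli theorem and the compactness of the set of laws on a cube, a further subsequence converges in $\rho$ to some $\M=(f,\mu)\in\MM_\Lambda$. Lemma~\ref{lem:stab} gives $\theta(\M)\le\beta$. It remains to show that $P^{\M}=P^*$, for then $\underline F^\Lambda\le\beta$ and (i) follows.

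Let $\gamma$ be the law of $\bG$, and let $\pi_n$ be the empirical law of $(\hat\bU,\bG)$ in the simulation of $\hat\M_n$. The distribution function of $\pi_n$ is within $\Delta_n$ of that of $\mu^n\otimes\gamma$. Hence $\pi_n\to\mu\otimes\gamma$ weakly. By Skorokhod's representation theorem, there are vectors $(\bU^n,\bG^n)\sim\pi_n$ on an auxiliary space that converge almost surely to $(\bU,\bG)\sim\mu\otimes\gamma$.

Solve \eqref{eq:scm} with $(f^n,\bU^n,\bG^n)$ and with $(f,\bU,\bG)$. The solutions $\bV^n$ and $\bV$ have laws $P^{\hat\M_n}_{m_n}$ and $P^{\M}$. We claim that $V_i^n\to V_i$ almost surely, by induction on $i$. If the earlier variables converge, then $f_i^n(X_i^n)\to f_i(X_i)$, because $f_i^n\to f_i$ uniformly and $f_i$ is continuous. This settles a continuous node. At a categorical node the limiting maximizer is almost surely unique, so $V_i^n=V_i$ eventually.

Thus $P^{\hat\M_n}_{m_n}\to P^{\M}$ weakly. On the other hand, feasibility and Lemma~\ref{lem:sink} give
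\[
W(P^{\hat\M_n}_{m_n},P^*)\le\alpha_n+\lambda_n\log(nm_n)+W(P_n^*,P^*)\to0.
\]
So $P^{\M}=P^*$, which proves (i).

\textbf{The upper bounds.}
Fix an admissible $\M\in\MM_\Lambda$ with $P^{\M}=P^*$. The choice of depth gives
\[
(L_{2,n}^{-2}\log L_{2,n})^{1/d}=O(m_n^{-1/(d+2)}\log m_n).
\]
So Corollary~\ref{cor:approx} provides deterministic models $\hat\M_n\in\NCM_n$ with $\rho(\M,\hat\M_n)\le C\delta_n$. By Lemma~\ref{lem:stab}, $\theta(\hat\M_n)\to\theta(\M)$ and $W(P^{\hat\M_n},P^*)\le C\delta_n$. Apply Lemma~\ref{lem:sample}(b) to the simulated sample and to the data, and use $m_n=\Omega(n)$ and Lemma~\ref{lem:sink}. With probability $1-O(n^{-2})$,
\[
S_{\lambda_n}(P^{\hat\M_n}_{m_n},P_n^*)\le W(P^{\hat\M_n}_{m_n},P^*)+W(P_n^*,P^*)+\lambda_n\log(nm_n)\le C_0\delta_n,
\]
where $C_0$ does not depend on $\M$. By the Borel--Cantelli lemma, almost surely $\hat\M_n$ is feasible for all large $n$. Hence $\limsup_nF_n\le\theta(\M)$.

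Taking $\M=\M^*$ proves (ii). If every generator is full, every model is admissible. Letting $\M$ run through a minimizing sequence for $\underline F^\Lambda$ and using (i) proves (iii). \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

Almost surely, $\Delta_n=O(n^{-q-1}\log n)$ by Lemma~\ref{lem:vc}. Almost surely, each one-dimensional marginal of $P_n^*$ is also within $O(n^{-1/2}\log^2n)$ of the uniform law, by Lemma~\ref{lem:sample} applied to a single variable. Fix such an outcome, and suppose that there are feasible models $\hat\M_n$ along a subsequence. Their observational laws $\nu^n$ are product measures.

Cover $[-1,1]^q$ by $O(n^q)$ disjoint half-open boxes of side $1/n$. On each box, the law of $\hat\bU$ and its empirical law differ by at most $2^q\Delta_n$. Match as much mass as possible within boxes, and apply the $1$-Lipschitz structural functions. This gives
\[
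W(\nu^n,P^{\hat\M_n}_{m_n})=O(n^{-1}+n^q\Delta_n)=O(n^{-1}\log n).
\]
By feasibility and Lemma~\ref{lem:sink}, $W(\nu^n,P_n^*)=o(n^{-1/q})$. So each marginal of $\nu^n$ is within $o(n^{-1/q})$ of the uniform law. Since $\nu^n$ and $P^*$ are both products, $W(\nu^n,P^*)=o(n^{-1/q})$, and therefore $W(P_n^*,P^*)=o(n^{-1/q})$.

However, the cubes of side $(2n)^{-1/q}$ centered at the $n$ observations cover at most half of $[0,1]^q$. Hence $W(P_n^*,P^*)\ge\frac14(2n)^{-1/q}$, a contradiction. \qed

\section{Technical Lemmas}\label{app:tech}

We use the following published results. Here $\nu_m$ is the empirical law of $m\ge2$ independent draws from $\nu$.
\begin{enumerate}
\item[(F1)] If $\nu$ has bounded support in $\R^k$, then $\E W(\nu_m,\nu)=O(m^{-1/\max\{2,k\}}\log m)$ \cite[Theorem 1]{FG}.
\item[(F2)] If $Y$ is a function of $m$ independent variables, and changing one of them changes $Y$ by at most $c$, then $\Pr(Y>\E Y+u)\le e^{-2u^2/(mc^2)}$ for $u>0$. This is McDiarmid's inequality \cite[Chapter 9]{DGL}.
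\item[(F3)] Suppose that a class of subsets of a Euclidean space is indexed by $p$ real parameters, and that one algorithm decides membership from the point and the parameters using at most $t$ arithmetic operations and comparisons. Then the class has VC dimension $O(pt)$ \cite{GJ}, \cite[Theorem 8.4]{AB}.
\item[(F4)] For a class of sets $A$ of VC dimension $v$, we have $\Pr(\sup_A|\nu_m(A)-\nu(A)|>\varepsilon)\le8(m+1)^ve^{-m\varepsilon^2/32}$. This is the Vapnik--Chervonenkis inequality combined with Sauer's lemma \cite[Chapters 12--13]{DGL}.
\end{enumerate}
Our classes are Borel families with finitely many real parameters, so the suprema are measurable on a complete probability space.

\begin{lemma}\label{lem:sink}
If $\mu$ and $\nu$ are supported on at most $m$ and $n$ points respectively, then $|S_\lambda(\mu,\nu)-W(\mu,\nu)|\le\lambda\log(mn)$.
\end{lemma}

\begin{proof}
The KL term of a coupling is a mutual information, so it lies between $0$ and the entropy of either marginal. Hence each of the three values of $W_\lambda$ in $S_\lambda$ exceeds the corresponding value of $W$ by a number in $[0,\lambda\log(mn)]$.
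\end{proof}

\begin{lemma}\label{lem:sample}
(a) Estimate \eqref{eq:D} holds with $D=\max\{2,\sum_jd_j\}$.

(b) Suppose that \eqref{eq:D} holds, and let $\nu$ be any law on the cube in which $\bV$ takes values. With probability at least $1-m^{-2}$,
\[
W(\nu_m,P^*)\le W(\nu,P^*)+Cm^{-1/D}\log^2m.
\]
\end{lemma}

\begin{proof}
(a) Once the values of all categorical variables are fixed, \eqref{eq:scm} makes $\bV$ a Lipschitz function of $\bU$. Assign to each of these finitely many configurations a translate of the latent cube, with the translates at distance at least $1$ from one another. Let $Y$ be the copy of $\bU$ in the translate of the realized configuration. Then $\bV$ is a Lipschitz function of $Y$, which is a bounded vector of dimension $\sum_jd_j$. Apply (F1) to $Y$.

(b) Draw $m$ independent pairs from an optimal coupling of $\nu$ and $P^*$. Matching the two members of each pair gives $\E W(\nu_m,P^*)\le W(\nu,P^*)+\E W(P_m^*,P^*)$. Changing one draw changes $W(\nu_m,P^*)$ by at most $C/m$. Apply (F2) with $u=C\sqrt{\log m/m}$, and use \eqref{eq:D} and $D\ge2$.
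\end{proof}

\begin{lemma}\label{lem:vc}
Take $m_n$ and the depths as in Theorem~\ref{thm:main}. Let $\Delta_n$ be the supremum, over all choices of generators in $\NCM_n$, of the uniform distance between the distribution function of $(\hat\bU,\bG)$ and its empirical version. Almost surely, $\Delta_n\le m_n^{-1/(d+2)}\log m_n$ for all large $n$.
\end{lemma}

\begin{proof}
Fix $n$, and write $m=m_n$ and $L=L_{1,n}+L_{2,n}$. Consider the events $\{(\hat\bU,\bG)\le x\}$, with the inequality taken coordinatewise. Regard the variables $Z_a$, $e^{\xi_a/\tau_n}$ and $\bG$ as the sample point. Regard the generator weights and biases, the numbers $p_a^{1/\tau_n}$ and the threshold $x$ as the parameters. There are $O(L)$ parameters, and by \eqref{eq:gen} membership is decided with $O(L)$ arithmetic operations and comparisons. By (F3), the VC dimension is $O(L^2)=O(m^{d/(d+2)})$. By (F4), the claimed bound fails with probability at most
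\[
8\exp\Big(m^{d/(d+2)}\big(C\log m-\tfrac1{32}\log^2m\big)\Big),
\]
which is at most $m^{-2}$ for large $m$. Since $m_n=\Omega(n)$, the Borel--Cantelli lemma completes the proof.
\end{proof}

\end{document}
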